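# Optimal Calibration of Self-Normalised Sums in Exponential Family Bandits, with Applications to Sequential Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaufmann and Koolen (2021) bounded sums of empirical Kullback-Leibler divergences over several arms, uniformly in time and under adaptive sampling, in any one-dimensional exponential family. Their threshold charges each arm a correction of order $3\ln\ln N$ and a calibration term $x+3\ln x+O(1)$, where $x$ is the arm's share of $\ln(1/\delta)$. We replace the coefficient of $\ln\ln N$ by any $c>1$ and determine the smallest possible calibration function for every family and every mean, at all $x>0$, up to an additive constant that depends only on $c$. In the worst case over families it equals $x+\ln x+\text{const}+o(1)$, and we identify the constant. For Poisson arms it is $x+\frac12\ln x+O(1)$, and for Bernoulli arms it is smaller still. The proofs show that optional stopping affects the moment generating function of the likelihood ratio statistic only through a weighted sum of its fixed-sample values.

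## 1. Introduction

A sequential experiment can stop once its evidence exceeds what chance alone could produce, so any slack in a deviation inequality is paid for in samples. This paper looks for the smallest threshold in an inequality that underlies many stopping rules for bandits.

Consider $K$ arms from a one-dimensional exponential family, with means $\mu_1,\dots,\mu_K$, sampled adaptively. Let $N_a(t)$ and $\hat\mu_a(t)$ be the number of draws and the empirical mean of arm $a$ after $t$ rounds, and let $d$ be the Kullback-Leibler divergence in the mean parameterisation. Given $c>1$, we study the *calibration functions* $\mathcal C$ such that, for all sampling rules, all non-empty sets of arms $\mathcal S$ and all $x>0$,

$$
\mathbb P\left(\exists t:\ \sum_{a\in\mathcal S}\Big[N_a(t)\,d(\hat\mu_a(t),\mu_a)-c\ln(1+\ln N_a(t))\Big]^+\ge|\mathcal S|\,\mathcal C\Big(\frac{x}{|\mathcal S|}\Big)\right)\le e^{-x}.\tag{1}
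$$

The main theorem of Kaufmann and Koolen (2021, Theorem 7) establishes (1) for every family, with $c=3$ and a function $\mathcal C_{\exp}(x)=x+3\ln x+O(1)$.

We show that each class of arms has a smallest calibration function, and Theorem 4 gives a formula for it that is accurate to an additive constant. Theorems 5 and 6 evaluate it as $x\to\infty$:

| Class of arms | Smallest calibration function |
|---|---|
| all exponential families | $x+\ln x+1+\ln(2\kappa(c))+o(1)$ |
| Gamma, any fixed shape | $x+\ln x+O(1)$ |
| Gaussian or Poisson | $x+\frac12\ln x+O(1)$ |
| Bernoulli | $x+\frac12\ln x-(c-1)\ln\ln x+O(1)$ |

Here $\kappa(c)$ is an explicit integral between $1$ and $1+\frac1{e(c-1)}$. The upper bounds are non-asymptotic. With $c=3$, our bound for general families is smaller than $\mathcal C_{\exp}(x)$ by at least $2\ln(x+3.9)-0.2$ at every $x>0$.

### 1.1 Novelty of the Concentration Results

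For a single arm, time-uniform inequalities have been obtained by mixing martingales (Robbins, 1970; Lai, 1976; Howard et al., 2021; Chowdhury et al., 2023) and by combining line-crossing bounds (Lorden, 1973; Garivier and Cappé, 2011; Shin et al., 2021). The one-arm suprema are independent, so such bounds can be convolved. Section 3.3 shows that this route cannot do better than $x+(2-o(1))\ln x$ for general families.

For several arms, Magureanu et al. (2014) proved a finite-horizon inequality, which Kaufmann and Koolen (2021) sharpened and made uniform in time. To our knowledge $\mathcal C_{\exp}$ is still the reference bound for general families; see Abouei et al. (2026) for a recent use. We know of no earlier matching lower bound for (1).

The closest antecedent of Theorem 4 is Appendix C of Kaufmann and Koolen (2021). They assume that $e^{\lambda nd(\cdot,\mu)}$ is exactly a mixture of likelihood ratios, and obtain a bound in terms of the masses of the mixing measures. Those masses are fixed-sample moment generating functions. They verify the assumption for Gaussian and Gamma arms. We prove that these moment generating functions govern every family, without any such representation, and that they also give a lower bound.

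Several tools are borrowed. The combination of Ville's inequality with the Cramér-Chernoff method across arms is that of Kaufmann and Koolen. We apply it to Snell envelopes (Snell, 1952), whose role in anytime-valid inference is discussed by Ramdas et al. (2020). Exponential moments of likelihood ratio statistics are weighted Shtarkov sums (Shtarkov, 1987), studied at a fixed sample size by Agrawal (2020) and Chardon et al. (2026), among others. Bounding a maximum over a parameter by a total variation is in the spirit of Davies (1977). Mean absolute deviations appear as the total variation metric of an exponential family in Busa-Fekete et al. (2019).

### 1.2 Applications to Sequential Learning

Generalised likelihood ratio (GLR) stopping rules use (1) as a black box, so they inherit the improvement. In best arm identification, the term $6\ln\ln(1/\delta)$ in the threshold becomes $2\ln\ln(1/\delta)$ for any family, and $\ln\ln(1/\delta)$ for Bernoulli and Poisson arms. Section 4 gives the details.

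## 2. Martingales and Optimal Stopping for Exponential Family Bandit Models

This section fixes the model, reduces (1) to an optimal stopping problem for one arm, and introduces the martingales used to solve it.

### 2.1 Exponential Family Bandit Models

An *arm* $\nu$ consists of a non-degenerate family of probability densities $e^{\theta z-b(\theta)}$, with $\theta$ in an open interval $\Theta$, and a true parameter $\theta_0\in\Theta$. Its mean is $\mu=b'(\theta_0)$. For $\eta\in\mathcal H=\Theta-\theta_0$, put

$$
\psi(\eta)=b(\theta_0+\eta)-b(\theta_0),\qquad \mu_\eta=\psi'(\eta),\qquad u(\eta)=\eta\mu_\eta-\psi(\eta).
$$

We define $d(z,\mu)=\sup_{\eta\in\mathcal H}(\eta z-\psi(\eta))$ for all real $z$. This is the Kullback-Leibler divergence whenever $z$ is a mean of the family. In particular $u(\eta)=d(\mu_\eta,\mu)$, and $u$ increases as $\eta$ moves away from $0$ in either direction.

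For i.i.d. draws $X_1,X_2,\dots$ from the arm, let $S_n=X_1+\dots+X_n$ and $\hat\mu_n=S_n/n$, and set

$$
L_n=n\,d(\hat\mu_n,\mu),\qquad w(n)=(1+\ln n)^{-c},\qquad Y_n=[L_n+\ln w(n)]^+,\qquad Y_0=0.
$$

In a bandit model, the arm drawn in each round may depend on the past and on independent randomness. We write $Y_a(t)$ for the summand in (1), taken to be $0$ while $N_a(t)=0$.

Throughout, $c>1$ is fixed, $\varepsilon$ stands for $1-\lambda$, and $\mathbb E[V;A]$ means $\mathbb E[V\mathbf 1_A]$.

### 2.2 A General Method for Obtaining Optimal Deviation Inequalities

**Definition 1.** A function $\mathcal C$ is a *calibration function for a class of arms* $\mathcal M$ if (1) holds in every bandit model whose arms belong to $\mathcal M$. Repetitions are allowed, so $\mathcal M$ may consist of a single arm.

With the supremum taken over bounded stopping times $\tau\ge1$, define

$$
G_\nu(\lambda)=\sup_\tau\mathbb E\,e^{\lambda Y_\tau},\qquad G_{\mathcal M}=\sup_{\nu\in\mathcal M}G_\nu .
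$$

For a function $\Phi:(0,1)\to[1,\infty]$, define

$$
\mathcal C[\Phi](x)=\inf_{0<\lambda<1}\frac{x+\ln\Phi(\lambda)}{\lambda}.
$$

**Lemma 2.** *The function $\mathcal C^*_{\mathcal M}:=\mathcal C[G_{\mathcal M}]$ is a calibration function for $\mathcal M$. Conversely, every calibration function for $\mathcal M$ is at least $\mathcal C^*_{\mathcal M}$ at every $x>0$.*

*Proof.* Fix $\lambda$ with $G_{\mathcal M}(\lambda)<\infty$. For one arm, write $e^{\lambda Y_n}=V^0(n,S_n)$ and set

$$
V^{k+1}(n,s)=\max\{V^0(n,s),\ \mathbb E\,V^k(n+1,s+X_1)\}.
$$

By backward induction, $V^k(0,0)$ is the value of the stopping problem with horizon $k$. The increasing limit $V$ therefore satisfies $V(0,0)=G_\nu(\lambda)$. It also satisfies $V\ge V^0$ and $V(n,s)\ge\mathbb E\,V(n+1,s+X_1)$.

Evaluate the function $V$ of each arm at that arm's current count and sum, and multiply over $a\in\mathcal S$. At most one factor changes in each round, so the product is a non-negative supermartingale under any sampling rule. Ville's inequality gives

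$$
\mathbb P\Big(\exists t:\sum_{a\in\mathcal S}Y_a(t)\ge y\Big)\le e^{-\lambda y}\prod_{a\in\mathcal S}G_{\nu_a}(\lambda).\tag{2}
$$

Optimising over $\lambda$ proves the first claim. The converse is proved in Appendix A. ∎

### 2.3 Likelihood Ratio Martingales

Let $\mathbb P_\eta$ be the law of the draws under the parameter $\theta_0+\eta$. Its likelihood ratio with respect to $\mathbb P$ is the martingale

$$
Z_n^\eta=e^{\eta S_n-n\psi(\eta)}=e^{nu(\eta)+\eta(S_n-n\mu_\eta)},\tag{3}
$$

and $e^{L_n}=\sup_\eta Z_n^\eta$. For $\eta\ne0$ define

$$
\Delta_n^\eta=\big[\operatorname{sgn}(\eta)(S_n-n\mu_\eta)\big]^+,\qquad D_n(\eta)=\mathbb E_\eta\Delta_n^\eta=\tfrac12\mathbb E_\eta|S_n-n\mu_\eta|.
$$

The map $\eta\mapsto Z_n^\eta$ is unimodal, equals $1$ at $0$, and has logarithmic derivative $S_n-n\mu_\eta$. Integrating from $0$ towards its mode gives, for $0<\lambda\le1$,

$$
e^{\lambda L_n}=1+\lambda\int_{\mathcal H}(Z_n^\eta)^\lambda\,\Delta_n^\eta\,d\eta.\tag{4}
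$$

We also need a form of the classical line-crossing argument (Lorden, 1973; Shin et al., 2021).

**Lemma 3.** *For $v>0$ and any bounded stopping time $\tau\ge1$, we have $\mathbb E[e^{\tau v};L_\tau>\tau v]\le2$. In particular, $\mathbb P(L_n\ge y)\le2e^{-y}$.*

*Proof.* The event is the union over $\eta\ne0$ of the events $\{Z_\tau^\eta>e^{\tau v}\}$. On each of these, $e^{\tau v}$ has integral at most $\mathbb E Z_\tau^\eta=1$. For $\eta>0$ they have the form $\{\hat\mu_\tau>(v+\psi(\eta))/\eta\}$, so they are nested and their union contributes at most $1$. The same holds for $\eta<0$. ∎

## 3. Optimal Deviation Inequalities for Exponential Families

We first state the general characterisation, then evaluate it in the worst case and for the usual families.

### 3.1 Main Result

For an arm $\nu$ and $0<\lambda<1$, define

$$
J_n(\lambda)=\int_{\mathcal H}e^{-\varepsilon nu(\eta)}D_n(\eta)\,d\eta,\qquad
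T_\nu(\lambda)=1+\lambda\sum_{n\ge1}\frac{J_n(\lambda)}{n(1+\ln n)^{c\lambda}},
$$

and let $T_{\mathcal M}=\sup_{\nu\in\mathcal M}T_\nu$. These quantities involve no stopping time and no sampling rule. Let also $F_n(\lambda)=\mathbb E\,e^{\lambda L_n}$.

**Theorem 4.** *For each $c>1$ there are constants $\lambda_c<1$ and $B_c<\infty$, depending only on $c$, such that every arm $\nu$ satisfies:*

1. *$|J_n(\lambda)-F_n(\lambda)|\le1$ and $J_n(\lambda)\le2/\varepsilon$ for all $n\ge1$ and $\lambda\in(0,1)$;*
2. *$G_\nu(\lambda)\le T_\nu(\lambda)$ for all $\lambda\in(0,1)$;*
3. *$G_\nu(\lambda)\ge T_\nu(\lambda)/B_c$ for all $\lambda\in[\lambda_c,1)$.*

*Moreover, for every class $\mathcal M$, inequality (1) holds with $\mathcal C=\mathcal C[T_{\mathcal M}]$, and*

$$
\mathcal C[T_{\mathcal M}](x)-B_c\ \le\ \mathcal C^*_{\mathcal M}(x)\ \le\ \mathcal C[T_{\mathcal M}](x)\qquad\text{for all }x>0.\tag{5}
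$$

Taking $\mathcal M=\{\nu\}$ shows that the bound is tight for each family and each mean separately.

### 3.2 Refined Results for the Worst Case and for Classical Families

For $s>1$, let

$$
\kappa(s)=\int_0^\infty\max_{n\ge1}\frac{n\,e^{-nv}}{(1+\ln n)^s}\,dv .
$$

Write $\mathcal C^*_{\rm all}$ for the smallest calibration function for the class of all arms. Let $h^{-1}$ be the inverse of $h(z)=z-\ln z$ on $[1,\infty)$.

**Theorem 5.** *We have $1\le\kappa(s)\le1+\frac1{e(s-1)}$, and every arm satisfies*

$$
G_\nu(\lambda)\le1+\frac{2\lambda}{1-\lambda}\,\kappa(c\lambda)\qquad(1/c<\lambda<1).\tag{6}
$$

*For $c=3$ this gives $\mathcal C^*_{\rm all}(x)\le h^{-1}(1+x)+2$ for all $x>0$. For every $c>1$,*

$$
\mathcal C^*_{\rm all}(x)=x+\ln x+1+\ln(2\kappa(c))+o(1)\qquad(x\to\infty).
$$

*There is a single arm $\nu^\star$, with observations in $[-1,1]$, for which $\mathcal C^*_{\{\nu^\star\}}$ has the same expansion.*

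For one-sided deviations the factor $2$ in (6) can be dropped, since only one sign of $\eta$ is then needed in Lemma 3.

**Theorem 6.** *Gaussian (known variance), Poisson and Bernoulli arms of any mean satisfy*

$$
G_\nu(\lambda)\le1+\frac{c\lambda^2}{c\lambda-1}\sqrt{\frac{\pi}{1-\lambda}}\qquad(1/c<\lambda<1),\tag{7}
$$

*where $\pi$ may be replaced by $1$ in the Gaussian case. As $x\to\infty$:*

1. *$\mathcal C^*_{\mathcal M}(x)=x+\ln x+O(1)$ for the class of Gamma arms of a given shape;*
2. *$\mathcal C^*_{\mathcal M}(x)=x+\frac12\ln x+O(1)$ for the class of Gaussian arms, and for that of Poisson arms;*
3. *$\mathcal C^*_{\mathcal M}(x)=x+\frac12\ln x-(c-1)\ln\ln x+O(1)$ for the class of Bernoulli arms.*

*The last expression is a lower bound for every non-empty class, with an $O(1)$ term that depends on the class.*

These theorems are proved in Appendices B and C.

### 3.3 Discussion

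#### 3.3.1 Comparison to the State of the Art

Take $c=3$ and write $z=h^{-1}(1+x)\ge1+x$. By Lemma 12 of Kaufmann and Koolen (2021) and its proof,

$$
\mathcal C_{\exp}(x)=\min_{0<\xi\le1/2}(1+\xi)\big(z+r(\xi)\big),\qquad r(\xi)=\ln\frac{2\zeta(2)}{\ln^2(1+\xi)}.
$$

On this range, $r(\xi)\ge2.9$ and $r(\xi)\ge1.19-2\ln\xi$. Hence

$$
\mathcal C_{\exp}(x)\ge z+1.19+\min_{\xi>0}\{\xi(z+2.9)-2\ln\xi\}\ge z+1.8+2\ln(x+3.9).
$$

The bound $z+2$ of Theorem 5 thus saves at least $2\ln(x+3.9)-0.2>2.5$ per arm. At $x=5$, for example, $\mathcal C_{\exp}\approx15.2$. Inequality (6) with $\lambda=0.89$ gives less than $9.1$, and (7) with $\lambda=0.93$ gives less than $8$.

For Gaussian and Gamma arms, Theorems 9 and 10 of Kaufmann and Koolen already reach the orders in Theorem 6, with the correction $2\ln(4+\ln n)$. For those two families we add the optimality statement and claim no numerical gain.

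#### 3.3.2 The Correction Term

By the law of the iterated logarithm, the coefficient of $\ln\ln n$ cannot be less than $1$. It can be exactly $1$, without changing the order of the worst-case calibration function.

**Proposition 7.** *Let $f\ge0$ be non-decreasing, with $\Sigma_f=\sum_{n\ge1}(1+f(n))e^{-f(n)}/n<\infty$. Then (1) holds for all arms when the correction is replaced by $f(N_a(t))$ and $\mathcal C(x)=h^{-1}\big(1+x+\ln(1+2\Sigma_f)\big)$.*

One admissible choice is $f(n)=\ln(1+\ln n)+3\ln(1+\ln(1+\ln n))$.

#### 3.3.3 A Fixed Number of Arms

Our optimality statements concern one function that serves all sizes $|\mathcal S|$, as $\mathcal C_{\exp}$ does. A threshold designed for a single size may be smaller. In the worst case it can save at most $O(\ln\ln x)$ per arm.

**Proposition 8.** *There is $A>0$ such that, for all large $y$, the arm $\nu^\star$ satisfies*

$$
\mathbb P(\exists n\le y:\ Y_n\ge y)\ge A\,y\,e^{-y}(\ln y)^{-c-1}.\tag{8}
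$$

*Hence if (1) holds for copies of $\nu^\star$ and just one value of $|\mathcal S|$, then $\mathcal C(x)\ge x+\ln x-(c+1)\ln\ln x-O(1)$.*

Both propositions are proved in Appendix B.

Inequality (8) also shows the limit of convolving one-arm bounds. Integrating it against $e^{\lambda y}$ over $[1/\varepsilon,2/\varepsilon]$ shows that $\mathbb E\,e^{\lambda\sup_nY_n}$ is at least of order $\varepsilon^{-2}(\ln\frac1\varepsilon)^{-c-1}$. By Cramér's theorem and Lemma 12 below, calibrating the sum of the one-arm suprema requires $x+(2-o(1))\ln x$. The difference arises because a sampling rule must leave an arm without seeing its future draws.

### 3.4 Proof of Theorem 4

We use two lemmas, proved in Appendix A. For $I\subseteq\mathcal H$, write $\mu(I)=\{\mu_\eta:\eta\in I\}$.

**Lemma 9.** *For each $\eta$, $D_n$ is non-decreasing in $n$, $D_n/n$ is non-increasing, and $D_m\le5\sqrt{m/n}\,D_n$ for $m\le n$.*

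**Lemma 10.** *Let $I\subseteq\mathcal H$ be an interval and $B$ an event determined by $X_1,\dots,X_n$. If $0\notin I$, or if $B$ is the sure event, then*

$$
\int_I\mathbb E_\eta[\Delta_n^\eta;B]\,d\eta\le1+\mathbb E\big[e^{L_n};B\cap\{\hat\mu_n\in\mu(I)\}\big].
$$

**Proof of part 1.** When $\Delta_n^\eta>0$, (3) gives $Z_n^\eta\ge e^{nu(\eta)}$. So (4) implies

$$
e^{\lambda L_n}\le1+\lambda\int_{\mathcal H}e^{-\varepsilon nu(\eta)}Z_n^\eta\Delta_n^\eta\,d\eta.\tag{9}
$$

Taking expectations yields $F_n\le1+\lambda J_n$.

For the other direction, fix $s\in(0,1)$ and apply Lemma 10 to $I_s=\{\eta:e^{-\varepsilon nu(\eta)}>s\}$. Since $L_n=nu(\eta)$ when $\hat\mu_n=\mu_\eta$,

$$
\int_{I_s}D_n\,d\eta\le1+\mathbb E[e^{L_n};e^{-\varepsilon L_n}>s].
$$

Integrating over $s$ gives $J_n\le1+F_n$. Finally, the tail bound of Lemma 3 gives $F_n\le1+2\lambda/\varepsilon$, so $J_n\le2/\varepsilon$.

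**Proof of part 2.** Put $\phi_n(\eta)=w(n)^\lambda e^{-\varepsilon nu(\eta)}$, which decreases to $0$ in $n$. Because $w\le1$, we have $e^{\lambda Y_n}\le1+w(n)^\lambda(e^{\lambda L_n}-1)$. For a bounded stopping time $\tau\ge1$, (9) and a change of measure give

$$
\mathbb E\,e^{\lambda Y_\tau}\le1+\lambda\int_{\mathcal H}\mathbb E_\eta\big[\phi_\tau(\eta)\Delta_\tau^\eta\big]\,d\eta .
$$

Under $\mathbb P_\eta$, the process $\Delta_n^\eta$ is a non-negative submartingale, so $\mathbb E_\eta[\Delta_\tau^\eta;\tau\le n]\le D_n$. Write $\phi_\tau=\sum_{n\ge\tau}(\phi_n-\phi_{n+1})$ and $D_0=0$. Then

$$
\mathbb E_\eta[\phi_\tau\Delta_\tau^\eta]\le\sum_{n\ge1}(\phi_n-\phi_{n+1})D_n=\sum_{n\ge1}\phi_n(D_n-D_{n-1})\le\sum_{n\ge1}\frac{\phi_nD_n}{n}.
$$

The last step uses that $D_n/n$ is non-increasing. Integrating over $\eta$ gives $G_\nu\le T_\nu$.

**Proof of part 3.** Let $\lambda_c=\max\{\frac56,\frac{1+c}{2c}\}$ and $\lambda\in[\lambda_c,1)$. Set $y=1/\varepsilon\ge6$ and

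$$
w_k=w(2^k)^\lambda\le(1+k\ln2)^{-(1+c)/2}.
$$

Constants in $O(\cdot)$ depend only on $c$ in this proof. Partition $\mathcal H\setminus\{0\}$ into

$$
\mathcal H_0=\{u\ge y\},\qquad\mathcal H_k=\{y\le2^ku<2y\}\quad(k\ge1).
$$

Each part is a union of at most two intervals that avoid $0$. Let $R_k=\int_{\mathcal H_k}D_{2^k}\,d\eta$.

*Step 1: each $\eta$ matters at one time scale.* On $\mathcal H_0$, the bound $D_n\le nD_1$ gives $\sum_n\phi_nD_n/n\le2e^{-\varepsilon u}D_1$.

On $\mathcal H_k$ with $k\ge1$, put $N=2^k$, so that $\varepsilon u\ge1/N$. Lemma 9 and the inequality $1+\ln N\le(1+\ln n)(1+\ln\frac Nn)$ for $n\le N$ give

$$
\sum_{n\le N}\frac{\phi_nD_n}n\le\frac{5w_kD_N}{N}\sum_{n\le N}\sqrt{\tfrac Nn}\,\big(1+\ln\tfrac Nn\big)^c\le5w_kD_N\int_0^1\frac{(1-\ln s)^c}{\sqrt s}\,ds,
$$

$$
\sum_{n>N}\frac{\phi_nD_n}n\le\frac{w_kD_N}{N}\sum_{n>N}e^{-n/N}\le w_kD_N .
$$

Therefore

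$$
T_\nu\le1+2J_1+O\Big(\sum_{k\ge1}w_kR_k\Big).\tag{10}
$$

We have $G_\nu\ge F_1\ge1$, so $J_1\le1+F_1\le2G_\nu$. It remains to show that $\sum_kw_kR_k=O(G_\nu)$.

*Step 2: late scales are negligible.* Let $k^*=\lfloor e^{y/2}/2\rfloor$. By part 1, $R_k\le e^2J_{2^k}\le2e^2y$. Thus

$$
\sum_{k>k^*}w_kR_k=O\big(y\,e^{-(c-1)y/4}\big)=O(1).
$$

*Step 3: separated scales hardly interfere.* For $1\le k\le k^*$, define

$$
A_k=\{\hat\mu_{2^k}\in\mu(\mathcal H_k)\},\qquad E_k=\bigcup_{1\le j<k,\ j\equiv k\ (\mathrm{mod}\ 9)}A_j .
$$

On $A_k$ we have $y\le L_{2^k}<2y$. Lemma 3 then gives $\mathbb P(E_k)\le2k^*e^{-y}\le e^{-y/2}$. We claim that, with $N=2^k$,

$$
\mathbb E_\eta[\Delta_N^\eta;E_k]\le\tfrac12D_N(\eta)\qquad\text{for all }\eta\in\mathcal H_k.\tag{11}
$$

For $k\le9$ the event $E_k$ is empty. Otherwise it is determined by the first $m=N/512$ draws, and the data processing inequality gives

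$$
\frac y{256}\ge m\,u(\eta)\ge\mathbb P_\eta(E_k)\,\frac y2-\ln2 .
$$

Since $y\ge6$, it follows that $\mathbb P_\eta(E_k)\le\frac14$.

Now $\Delta_N^\eta$ is at most $\Delta_m^\eta$ plus the same quantity computed from the last $N-m$ draws, which is independent of $E_k$. By Lemma 9,

$$
\mathbb E_\eta[\Delta_N^\eta;E_k]\le D_m+\tfrac14D_{N-m}\le\Big(\tfrac5{\sqrt{512}}+\tfrac14\Big)D_N\le\tfrac12D_N .
$$

This proves (11). Apply Lemma 10, with $B$ the complement of $E_k$, to each of the intervals that make up $\mathcal H_k$. We obtain

$$
\mathbb E[e^{L_N};A_k\setminus E_k]\ge R_k/2-2 .
$$

*Step 4: nine stopping times.* For each residue $r$ modulo $9$, stop at the first time $2^k$, with $k\equiv r$ and $1\le k\le k^*$, at which $A_k$ occurs. If there is none, stop at $2^{k^*}$.

This rule stops at $2^k$ on $A_k\setminus E_k$, and these events are disjoint for $k\equiv r$. On $A_k$ we also have $e^{\lambda Y_{2^k}}\ge e^{-2}w_ke^{L_{2^k}}$. Summing over the nine rules gives

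$$
9G_\nu\ge e^{-2}\sum_{k\le k^*}w_k(R_k/2-2).
$$

Since $\sum_kw_k=O(1)$, this and Step 2 give $\sum_kw_kR_k=O(G_\nu)$. Part 3 follows from (10).

**Proof of (5).** The validity of $\mathcal C[T_{\mathcal M}]$ and the upper bound follow from part 2 and Lemma 2. For $\lambda\ge\lambda_c$, part 3 gives

$$
\frac{x+\ln G_{\mathcal M}(\lambda)}\lambda\ge\mathcal C[T_{\mathcal M}](x)-O(1).
$$

For $\lambda<\lambda_c$, the left side is at least

$$
\frac x{\lambda_c}\ge\mathcal C[T_{\mathcal M}](x)-\frac{\ln T_{\mathcal M}(\lambda_c)}{\lambda_c}.
$$

By part 1 and $c\lambda_c>1$, we have $T_{\mathcal M}(\lambda_c)=O(1)$. Enlarging $B_c$ completes the proof. ∎

## 4. Smaller Thresholds for Sequential Tests

We illustrate the effect on best arm identification, following the argument of Kaufmann and Koolen (2021, Section 5.1). Suppose that the best arm $a^*$ is unique and that each arm has been drawn once. Let $\hat\imath$ be the empirical best arm at time $t$. The GLR statistic is

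$$
\hat\Lambda_t=\min_{a\ne\hat\imath}\ \inf_{m'\ge m}\big[N_{\hat\imath}(t)\,d(\hat\mu_{\hat\imath}(t),m)+N_a(t)\,d(\hat\mu_a(t),m')\big].
$$

**Proposition 11.** *Let $\mathcal C$ be a calibration function for the family. Stop and recommend $\hat\imath$ as soon as*

$$
\hat\Lambda_t>2c\ln\Big(1+\ln\frac t2\Big)+2\,\mathcal C\Big(\frac12\ln\frac{K-1}\delta\Big).
$$

*Under any sampling rule, the probability of a wrong recommendation is at most $\delta$.*

*Proof.* If $\hat\imath\ne a^*$, the true means of $\hat\imath$ and $a^*$ are feasible in the infimum. By concavity of $n\mapsto\ln(1+\ln n)$, stopping then forces

$$
Y_{\hat\imath}(t)+Y_{a^*}(t)\ge2\,\mathcal C\Big(\frac12\ln\frac{K-1}\delta\Big).
$$

Apply (1) to each of the $K-1$ pairs that contain $a^*$. ∎

For fixed $K$, Theorem 5 gives the threshold

$$
\ln\tfrac1\delta+2\ln\ln\tfrac1\delta+2c\ln\ln t+O(1)
$$

for any family and any $c>1$. With $\mathcal C_{\exp}$, both iterated logarithms have coefficient $6$. For Bernoulli and Poisson arms, (7) lowers the coefficient of $\ln\ln\frac1\delta$ to $1$. We do not claim that these stopping thresholds are optimal, since $\hat\Lambda_t$ can be smaller than the sum that bounds it.

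## 5. Conclusion

The best calibration function in (1) is determined by a one-arm stopping problem, whose value is within a constant factor of a weighted sum of fixed-sample moment generating functions. This identifies the best calibration function up to an additive constant for every one-dimensional exponential family, and a separate argument identifies it up to $o(1)$ in the worst case. We have not optimised the constant $B_c$. The exact threshold for a given family and a given number of arms remains open.

## Appendix A. Additional Proofs for the Main Result

### A.1 Proof of Lemma 9

The first claim is the submartingale property. The second follows from the triangle inequality, because $\hat\mu_n$ is the average of the $n$ leave-one-out means.

For the third, let $k=\lfloor n/m\rfloor\ge n/(2m)$. Under $\mathbb P_\eta$, let $V_1,\dots,V_k$ be the centred sums of disjoint blocks of $m$ draws, and let $\sigma_1,\dots,\sigma_k$ be independent uniform signs. Symmetrisation, followed by Jensen's inequality given the signs, yields

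$$
2D_n\ge\mathbb E_\eta\Big|\sum_iV_i\Big|\ge\frac12\mathbb E_\eta\Big|\sum_i\sigma_i|V_i|\Big|\ge D_m\,\mathbb E\Big|\sum_i\sigma_i\Big|\ge D_m\sqrt{k/3}.
$$

The last step is Hölder's inequality, as $\sum_i\sigma_i$ has second moment $k$ and fourth moment at most $3k^2$. Hence $D_m\le\sqrt{24m/n}\,D_n$. ∎

### A.2 Proof of Lemma 10

By monotone convergence we may take $I=[\eta_1,\eta_2]$. Let $p$ be the point of $I$ closest to $0$. By unimodality,

$$
\int_IZ_n^\eta\Delta_n^\eta\,d\eta=\max_{\eta\in I}Z_n^\eta-Z_n^p .
$$

The maximum equals $e^{L_n}$ if $\hat\mu_n\in\mu(I)$, and is attained at an endpoint otherwise. So the right side is at most

$$
e^{L_n}\mathbf 1\{\hat\mu_n\in\mu(I)\}+\big(Z_n^{\eta_1}+Z_n^{\eta_2}-Z_n^p\big).
$$

The bracket has mean $1$. It is non-negative when $0\notin I$, because $p$ is then an endpoint. In both cases of the lemma its integral over $B$ is at most $1$. Integrating over $B$ proves the claim. ∎

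### A.3 Proof of the Converse in Lemma 2

By (4) and Lemma 9,

$$
\mathbb E\,e^{Y_n}\ge w(n)\int_{\mathcal H}D_n\,d\eta\ge\frac{w(n)\sqrt n}5\int_{\mathcal H}D_1\,d\eta\to\infty .
$$

Hence $G_\nu(\lambda)=\infty$ for $\lambda\ge1$.

Fix a calibration function $\mathcal C$ and $x>0$, and put $y=\mathcal C(x)$. An *experiment* consists of an arm in $\mathcal M$, a bounded stopping time $\tau\ge1$, and a probability law $Q$ with bounded support and bounded density with respect to the law $P$ of $Y_\tau$. Let $\mathcal A$ be the set of points

$$
(x',y')=\big(\mathrm{KL}(Q,P),\ \text{mean of }Q\big)
$$

given by all experiments.

We claim that the convex hull of $\mathcal A$ misses the open quadrant $\{x'<x,\ y'>y\}$. Otherwise some convex combination of experiments with rational weights lies in it. Allocate $K$ arms to these experiments in those proportions, and sample the arms one after another, each until its stopping time. The final values $Y_a$ have joint law $\bigotimes_aP_a$.

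Apply the law of large numbers under $\bigotimes_aQ_a$. For some $x''<x$, with probability tending to $1$ as $K\to\infty$, both $\sum_aY_a\ge Ky$ and $\sum_a\ln\frac{dQ_a}{dP_a}\le Kx''$. Therefore

$$
\mathbb P\Big(\sum_aY_a\ge Ky\Big)\ge(1-o(1))e^{-Kx''}>e^{-Kx}
$$

for large $K$. This contradicts (1) and proves the claim.

By separation, there are $p,q\ge0$, not both zero, such that $py'-qx'\le py-qx$ on $\mathcal A$. Conditioning on $\{Y_1\le M\}$ for large $M$ makes $x'$ arbitrarily small, so $p>0$. Since $G_\nu(1)=\infty$, the coordinate $y'$ is unbounded on $\mathcal A$, so $q>0$.

Put $\lambda=p/q$ and choose $dQ(s)\propto e^{\lambda s}\mathbf 1\{s\le M\}\,dP(s)$. Then

$$
\ln\mathbb E[e^{\lambda Y_\tau};Y_\tau\le M]=\lambda y'-x'\le\lambda y-x .
$$

Taking suprema over $M$, $\tau$ and the arm gives $\ln G_{\mathcal M}(\lambda)\le\lambda y-x$. Hence $\lambda<1$ and $y\ge\mathcal C[G_{\mathcal M}](x)$. ∎

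## Appendix B. The Worst Case over Exponential Families

### B.1 From Moment Generating Functions to Calibration Functions

**Lemma 12.** *Let $\gamma>0$, $\beta\ge0$ and $\Phi\ge1$. If*

$$
\ln\Phi(1-\varepsilon)\le\gamma\ln\tfrac1\varepsilon-\beta\ln\ln\tfrac1\varepsilon+a+o(1)\qquad(\varepsilon\to0),
$$

*then $\mathcal C[\Phi](x)\le x+\gamma\ln(ex/\gamma)-\beta\ln\ln x+a+o(1)$ as $x\to\infty$. The same holds with both inequalities reversed.*

*Proof.* For the upper bound take $\varepsilon=\gamma/x$.

For the lower bound, put $s=\varepsilon x$ and use $(x+\ln\Phi)/\lambda\ge x+s+\ln\Phi$. This suffices when $s>\sqrt x$. Otherwise $\varepsilon\le x^{-1/2}$, and $\ln\ln\frac1\varepsilon\le\ln\ln x+|\ln s|/\ln x$. The expression is then at least

$$
x+\gamma\ln x-\beta\ln\ln x+a+o(1)+\inf_{s>0}\Big(s-\gamma\ln s-\frac{\beta|\ln s|}{\ln x}\Big),
$$

and the infimum tends to $\gamma-\gamma\ln\gamma$. ∎

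### B.2 Upper Bounds in Theorem 5 and Proof of Proposition 7

Consider a general non-decreasing correction $f\ge0$, so that $Y_n=[L_n-f(n)]^+$. The proof of (2) is unchanged. Put

$$
\rho_n(v)=e^{-f(n)-\varepsilon[nv-f(n)]^+}=\min\{e^{-f(n)},\ e^{-\lambda f(n)-\varepsilon nv}\}.
$$

Direct integration gives

$$
e^{\lambda Y_n}=1+\lambda\int_{f(n)/n}^\infty n\rho_n(v)\,e^{nv}\,\mathbf 1\{L_n>nv\}\,dv .
$$

By Lemma 3,

$$
G_\nu(\lambda)\le1+2\lambda\int_0^\infty\sup_n n\rho_n(v)\,dv.\tag{12}
$$

Since $\rho_n$ is non-increasing in $n$, we have $n\rho_n\le\sum_k\rho_k$. Also $\int_0^\infty\rho_k\,dv=e^{-f(k)}(f(k)+1/\varepsilon)/k$. Hence $G_\nu\le(1+2\Sigma_f)/\varepsilon$. Proposition 7 follows on choosing $1/\varepsilon=h^{-1}(1+x+\ln(1+2\Sigma_f))$.

For $f=-\ln w$, insert $\rho_n(v)\le w(n)^\lambda e^{-\varepsilon nv}$ in (12) and rescale $v$. This gives (6).

The term $n=1$ shows that $\kappa(s)\ge1$. Differentiating in $n$, viewed as a real variable, gives

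$$
\frac{ne^{-nv}}{(1+\ln n)^s}\le e^{-v}+\int_1^\infty\frac{(1-rv)^+e^{-rv}}{(1+\ln r)^s}\,dr .
$$

Since $\int_0^\infty(1-rv)^+e^{-rv}dv=1/(er)$, we get $\kappa(s)\le1+\frac1{e(s-1)}$.

For $c=3$, let $z=h^{-1}(1+x)$ and $\lambda=z/(z+1)\ge\frac12$. Then $\kappa(3\lambda)\le1+2/e$, so $G_\nu\le(3+4/e)z\le e^{3/2}z$. Using $x+\ln z=z-1$,

$$
\mathcal C^*_{\rm all}(x)\le(1+1/z)(z+\tfrac12)\le z+2 .
$$

Finally, $\kappa(c\lambda)\to\kappa(c)$ as $\lambda\to1$, by dominated convergence. The asymptotic upper bound follows from (6) and Lemma 12.

### B.3 Lower Bound in Theorem 5

Let $\sigma$ be a uniform sign and $W$ an independent standard exponential variable. The arm $\nu^\star$ has observations

$$
X=\sigma\big(1-\exp(-e^W)\big),
$$

and its family consists of all exponential tilts of this law. Write $m_n=\min_{i\le n}W_i$ and $\Omega_n=\{\sigma_1=\dots=\sigma_n\}$. We claim that, for an absolute constant $\bar m$,

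$$
L_n\ge n\big(m_n+\ln2-e^{-m_n/2}\big)\qquad\text{on }\Omega_n\cap\{m_n\ge\bar m\}.\tag{13}
$$

By symmetry, assume that the signs are positive. Put $s=e^{m_n}$ and $\eta=e^s/s$, so that $\eta(1-\hat\mu_n)\le1/s$. For a fixed large $s$, a fresh draw satisfies $1-X<s^2e^{-s}$ with probability $1/(2(s-2\ln s))$. Otherwise it satisfies $\eta(1-X)\ge s$. Hence

$$
\frac{L_n}n\ge\eta\hat\mu_n-\psi(\eta)\ge-\frac1s-\ln\Big(\frac1{2(s-2\ln s)}+e^{-s}\Big)=\ln(2s)-O\Big(\frac{\ln s}s\Big),
$$

which proves (13).

On any compact subinterval of $(0,\infty)$, the maximiser in the definition of $\kappa(c)$ is piecewise constant. We can therefore choose finitely many disjoint intervals $[p_j,q_j)$, with $0<p_j<q_j<\infty$, and integers $n_j$ such that

$$
\sum_j\int_{p_j}^{q_j}n_jw(n_j)e^{-n_jv}\,dv
$$

is as close to $\kappa(c)$ as we wish. Set $\tau=n_j$ if $\varepsilon W_1\in[p_j,q_j)$, and $\tau=1$ if there is no such $j$. This is a stopping time, because $X_1$ determines $W_1$.

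Fix $j$, drop the index, and let $\varepsilon\to0$. On the event $\Omega_n\cap\{\varepsilon m_n\ge p,\ \varepsilon W_1<q\}$ we have $\tau=n$, and (13) gives

$$
e^{\lambda Y_n}\ge(1-o(1))\,w(n)\,2^n\,e^{\lambda nm_n}.
$$

Now $\mathbb P(\Omega_n)=2^{1-n}$, the minimum $m_n$ is exponential with rate $n$, and $W_1-m_n$ is independent of $m_n$. So this event contributes to $\mathbb E\,e^{\lambda Y_\tau}$ at least

$$
\frac{2-o(1)}\varepsilon\int_p^qnw(n)e^{-nv}\,\mathbb P\Big(W_1-m_n<\frac{q-v}\varepsilon\Big)dv=\frac{2-o(1)}\varepsilon\int_p^qnw(n)e^{-nv}\,dv .
$$

These events are disjoint for different $j$. Thus $\liminf_{\varepsilon\to0}\varepsilon\,G_{\nu^\star}(1-\varepsilon)\ge2\kappa(c)$, and Lemma 12 completes the proof of Theorem 5. ∎

### B.4 Proof of Proposition 8

Let $y'=y+1+c\ln(1+\ln y)$. For $1\le n\le y/(3\ln y)$, consider the events

$$
\{\sigma_1=\dots=\sigma_n=1,\ \ \sigma_{n+1}=-1,\ \ m_n\ge y'/n-\ln2\}.
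$$

They are disjoint, and each has probability $e^{-y'}/2$. On the $n$-th event, $m_n\ge2\ln y$ for large $y$. So (13) gives $L_n\ge y'-1$, and hence $Y_n\ge y$. Summing over $n$ proves (8).

Now sample the arms of $\mathcal S$ in turn, each until $Y_n\ge y$ or $n=\lfloor y\rfloor$. Take $y=x+\ln x-(c+1)\ln\ln x-A'$ with $A'$ a large constant. For large $x$, (8) shows that each arm independently reaches $y$ with probability greater than $e^{-x}$. So (1), at level $|\mathcal S|x$, forces $\mathcal C(x)>y$. ∎

## Appendix C. Classical Families: Proof of Theorem 6

**Upper bounds.** For a Gaussian arm of variance $v$, we have $u=v\eta^2/2$ and $D_n=\sqrt{nv/(2\pi)}$. Hence $J_n=\varepsilon^{-1/2}$.

In general, $D_n\le\frac12\sqrt{n\psi''}$ by the Cauchy-Schwarz inequality. Change variables to $s=\int_0^\eta\sqrt{\psi''}$, and recall that the Kullback-Leibler divergence is at least $-2\ln\int\sqrt{dP\,dQ}$.

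- For Poisson arms, $s=2(\sqrt{\mu_\eta}-\sqrt\mu)$ and $u\ge s^2/4$.
- For Bernoulli arms, $s=2(\arcsin\sqrt{\mu_\eta}-\arcsin\sqrt\mu)$ and $u\ge-2\ln\cos(s/2)\ge s^2/4$.

In both cases,

$$
J_n\le\frac{\sqrt n}2\int_{\mathbb R}e^{-\varepsilon ns^2/4}\,ds=\sqrt{\pi/\varepsilon}.
$$

Since $\sum_nw(n)^\lambda/n\le c\lambda/(c\lambda-1)$, part 2 of Theorem 4 gives (7).

For Bernoulli arms, $s$ ranges over an interval of length $\pi$, so also $J_n\le\pi\sqrt n/2$. Put $\ell=\ln(1/\varepsilon)$, and split the series defining $T_\nu$ at $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$. Uniformly in the mean, as $\varepsilon\to0$,

$$
T_\nu=O\big(\varepsilon^{-1/4}+\varepsilon^{-1/2}\ell^{-c\lambda}+\varepsilon^{-1/2}\ell^{1-c\lambda}\big)=O\big(\varepsilon^{-1/2}\ell^{1-c}\big),
$$

because $\ell^{c\varepsilon}\to1$. For Gamma arms, (6) gives $G_\nu=O(1/\varepsilon)$.

**Lower bounds.** We always have $G_\nu\ge F_1$. For Gaussian arms, $F_1=\varepsilon^{-1/2}$. For Poisson arms, $2L_1$ converges in law to $\chi_1^2$ as the mean tends to infinity, so Fatou's lemma gives $G_{\mathcal M}\ge\varepsilon^{-1/2}$. For Gamma arms of shape $\alpha$,

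$$
F_1=\frac{\alpha^\alpha e^{-\lambda\alpha}}{\Gamma(\alpha)}\int_0^\infty r^{\varepsilon\alpha-1}e^{-\varepsilon\alpha r}\,dr\ge\frac{\alpha^{\alpha-1}e^{-\alpha}}{\Gamma(\alpha)}\cdot\frac1\varepsilon,
$$

where the inequality keeps only $r\le1$.

Finally, take any arm. Choose $\eta_0,a_1,a_2>0$ such that $D_1\ge a_1$ and $u\le a_2\eta^2$ for $0<|\eta|\le\eta_0$. For $n\ge1/\varepsilon$, restrict the integral $J_n$ to $|\eta|\le\eta_0/\sqrt{\varepsilon n}$ and use $D_n\ge\sqrt n\,D_1/5$. This gives

$$
J_n\ge\tfrac25\,a_1\eta_0\,e^{-a_2\eta_0^2}\,\varepsilon^{-1/2}.
$$

Summing over these $n$ shows that $T_\nu$ is at least of order $\varepsilon^{-1/2}\ell^{1-c}$. By part 3 of Theorem 4, so is $G_\nu$.

Lemma 12 turns these upper and lower bounds into the stated expansions. ∎
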